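# Asynchronous Mann and Parallel S-Iterations for Nonexpansive Systems and Altering Points: Rates and a Convergence Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract** We study Mann iteration for a system of fixed point equations on bounded convex subsets of normed spaces. Each equation has its own step sizes in $[0,1]$ and may use outdated values of the unknowns. The delays may be unbounded, but values must be read in the order in which they were produced. When the Lipschitz matrix of the system is stochastic, so that no contraction is available, we show that one explicit linear system determines the worst residual up to a factor 2. For altering points of $m$ nonexpansive mappings we express the worst residual, up to absolute constants, through a variance $V_n$ computed from the step sizes and delays. This extends the Baillon–Bruck bound. It also gives a criterion: the iteration converges weakly to altering points for all nonexpansive mappings of bounded closed convex subsets of Hilbert spaces if and only if $V_n\to\infty$, and if and only if it does so for rotations of a disc. Without delays, and for nonincreasing $\varepsilon_n$, all choices of step sizes in $[\varepsilon_n,1-\varepsilon_n]$ meet the criterion exactly when $\sum\varepsilon_n^m=\infty$. For the parallel S-iteration of two mappings the corresponding condition is $\sum\varepsilon_n^2=\infty$.

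**Keywords** Altering points, Parallel S-iteration, Mann iteration, Asynchronous iteration, Nonexpansive mapping, Asymptotic regularity.

**AMS 2010 subject classifications** 47H09, 47J25, 47H10, 65Y05

## 1. Introduction

The Mann iteration $x_n=(1-\alpha_n)x_{n-1}+\alpha_nTx_{n-1}$ of a single nonexpansive mapping is governed by the series $\sum\alpha_n(1-\alpha_n)$; see Groetsch [9], Ishikawa [11] and Reich [17]. On a convex set of diameter $D$ in any normed space,

$$\|x_n-Tx_n\|\le \frac{D}{\sqrt{\pi\sum_{k\le n}\alpha_k(1-\alpha_k)}}. \tag{1}$$

Baillon and Bruck [2] proved (1) for constant steps, and Cominetti, Soto and Vaisman [7] proved it in general. Bravo and Cominetti [5] showed that the constant is optimal. Recursive optimal transport bounds for more general averaging schemes of one mapping are given in [4].

Systems of variational inclusions lead, through resolvent operators, to several coupled fixed point equations. A basic instance is the altering points problem $Px=y$, $Qy=x$ of Sahu [18]. The parallel algorithms of Zhao, Sahu and Wen [20] and of Alansari, Akram and Dilshad [1] give each equation its own sequence of step sizes. Their analysis rests on strict contraction. So does the theory of asynchronous iteration of Chazan and Miranker [6] and Baudet [3], where the matrix of Lipschitz constants has spectral radius less than one.

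Less is known in the nonexpansive case. In finite dimension and with bounded delays, convergence results exist for nonnegative linear mappings [14] and for mappings nonexpansive in the maximum norm [19]. The Hilbert space results of [10, 16] restrict the step sizes in terms of the delays. The difficulty is that an iteration with uncoordinated, varying steps is not a Mann iteration of one fixed mapping. We know of no earlier counterpart of (1) for such iterations, and of no necessary and sufficient condition for their convergence, even for two mappings without delays.

In this paper we obtain both for altering points, on bounded convex sets and for all delays that preserve order. Section 2 treats general systems with a stochastic Lipschitz matrix and compares each of them with one linear system. Section 3 treats altering points. There the sum in (1) is replaced by the variance of a polynomial with real zeros, and the resulting estimate has the right order for every choice of steps and delays.

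Our proofs use the double-sum recursion of [2, 7], which was interpreted through random walks in [7]. The right shift of $\ell^1$ is a familiar test case in that literature. We solve the recursion with an antisymmetric form. This is an algebraic version of the reflection principle and of the coincidence formula of Karlin and McGregor [12].

We first fix the definitions and two lemmas. Throughout, $I=\{1,\dots,m\}$, each $C_i$ is a nonempty convex subset of a real normed space $X_i$ with $\operatorname{diam}C_i\le D<\infty$, and $C=C_1\times\dots\times C_m$. Superscripts denote components.

**Definition 1.1.** Let $\Lambda=(\ell_{ij})$ be a stochastic $m\times m$ matrix, that is, $\ell_{ij}\ge0$ and $\sum_j\ell_{ij}=1$. Mappings $T_i:C\to C_i$, $i\in I$, form a *$\Lambda$-system* if

$$\|T_ix-T_iy\|\le\sum_j\ell_{ij}\|x^j-y^j\|,\quad\forall x,y\in C. \tag{2}$$

**Definition 1.2.** Read the indices modulo $m$, and let $T_i:C_{i-1}\to C_i$. Points $p^i\in C_i$ are *altering points* of $T_1,\dots,T_m$ if $p^i=T_ip^{i-1}$ for all $i$.

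**Definition 1.3.** A *schedule* consists of step sizes $\alpha_n^i\in[0,1]$ and reading times $\tau_{ij}(n)\in\{0,\dots,n-1\}$, for $n\ge1$ and $i,j\in I$, such that each $\tau_{ij}$ is nondecreasing. We put $\tau_{ij}(0)=0$. The schedule has *no delays* if $\tau_{ij}(n)=n-1$ for all $n\ge1$.

**Definition 1.4.** [15]. A Banach space has the *Opial property* if $z_n\rightharpoonup z$ implies $\liminf\|z_n-z\|<\liminf\|z_n-z'\|$ for every $z'\ne z$. Hilbert spaces have this property.

Let $\mathcal P\subset\ell^1$ be the set of probability vectors on $\{0,1,2,\dots\}$. Let $e_0$ be the unit mass at $0$ and $R$ the right shift. We write $\mu\preceq\nu$ if $\sum_a\varphi(a)\mu_a\le\sum_a\varphi(a)\nu_a$ for all bounded nondecreasing $\varphi$. Define a bilinear form on $\ell^1$ by

$$s(\mu,\nu)=\sum_{a,b}\operatorname{sgn}(a-b)\,\mu_a\nu_b .$$

**Lemma 1.1.** *For $\mu,\nu\in\mathcal P$:*

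(i) $s(\mu,\mu)=0$, $\ s(R\mu,R\nu)=s(\mu,\nu)$ *and* $s(R\mu,e_0)=1$;

(ii) $s(\mu,\nu)\le\|\mu-\nu\|_1$;

(iii) *$s(\mu,\nu)$ is nondecreasing in $\mu$ and nonincreasing in $\nu$ for the order $\preceq$.*

*Proof*
Parts (i) and (iii) follow from the definition. For (ii), note that $s(\mu,\nu)=s(\mu-\nu,\nu)$. □

The next inequality is, in an equivalent form, the one behind (1) in [7]. We include a short proof.

**Lemma 1.2.** *Let $L,L'$ be independent random variables with generating function $f(z)=\prod_{k=1}^r(1-p_k+p_kz)$, where $p_k\in[0,1]$. Let $V=\sum p_k(1-p_k)$ be their variance. Then*

$$1-4V\sin^2(\theta/2)\le|f(e^{\mathrm i\theta})|^2\le e^{-4V\sin^2(\theta/2)}, \tag{3}$$

*and, with the convention $1/0=\infty$,*

$$\mathbb P(L-L'\in\{0,1\})\le\frac1{\sqrt{\pi V}},\qquad \mathbb P(|L-L'|\le1)\le\frac{3}{2\sqrt{\pi V}}. \tag{4}$$

*Proof*
We have $|f(e^{\mathrm i\theta})|^2=\prod_k\big(1-4p_k(1-p_k)\sin^2(\theta/2)\big)$, which gives (3). On $[-\pi,\pi]$ we have $1+\cos\theta\le2\cos(\theta/2)$. Substituting $t=\sin(\theta/2)$, we get

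$$\mathbb P(L-L'\in\{0,1\})=\frac1{2\pi}\int_{-\pi}^{\pi}|f(e^{\mathrm i\theta})|^2(1+\cos\theta)\,d\theta\le\frac2\pi\int_{-1}^1e^{-4Vt^2}dt\le\frac1{\sqrt{\pi V}}.$$

The second probability is the same integral with the weight $1+2\cos\theta\le\frac32(1+\cos\theta)$. □

## 2. Formulation of the Problem and Convergence Results

Given a $\Lambda$-system, we consider the following problem. Find $p\in C$ such that

$$p^i=T_ip,\quad\forall i\in I. \tag{5}$$

Some special cases are the following.

(i) For $m=1$, (5) is the fixed point problem for a nonexpansive mapping.

(ii) If $\ell_{i,i-1}=1$ for all $i$, (5) is the altering points problem for $m$ nonexpansive mappings.

(iii) Suppose the set-valued mappings in [1] are single-valued. Then the resolvent equations (9) of [1] have the form (5), and the estimates (14)–(22) there give a $2\times2$ Lipschitz matrix. Corollary 2.1 below allows its spectral radius to equal one.

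**Algorithm 2.1.** *Given a schedule and $x_0\in C$, compute for $n\ge1$ and $i\in I$*

$$y_n^i=T_i\big(x^1_{\tau_{i1}(n)},\dots,x^m_{\tau_{im}(n)}\big),\qquad x_n^i=(1-\alpha_n^i)x_{n-1}^i+\alpha_n^iy_n^i. \tag{6}$$

Since $\alpha_n^i=0$ is allowed, the components can be updated in any order. Put $y_0^i=x_0^i$, $\alpha_0^i=1$ and $w^i_{n,q}=\alpha_q^i\prod_{l=q+1}^n(1-\alpha_l^i)$. Then $\sum_{q=0}^nw^i_{n,q}=1$ and, for $k\le n$,

$$x_n^i=\sum_{q=0}^nw^i_{n,q}y_q^i=\Big(1-\sum_{p=k+1}^nw^i_{n,p}\Big)x_k^i+\sum_{p=k+1}^nw^i_{n,p}y_p^i. \tag{7}$$

We now define a linear $\Lambda$-system, which we call the *shift system*. Let $\Omega_i$ be the probability space of paths $\omega=(\omega_0,\omega_1,\dots)$ of the Markov chain with transition matrix $\Lambda$ and $\omega_0=i$. Let $K_i\subset L^1(\Omega_i;\ell^1)$ consist of the functions with values in $\mathcal P$. It is convex and has diameter 2. For $u\in\prod_jK_j$ define

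$$(U_iu)(\omega)=R\,u^{\omega_1}(\omega_1,\omega_2,\dots).$$

For $a,b\in K_i$ put $[a,b]=\mathbb E\,s(a(\omega),b(\omega))$, and write $a\preceq b$ if $a(\omega)\preceq b(\omega)$ almost surely. The Markov property and Lemma 1.1 give

$$\|U_iu-U_iu'\|=\sum_j\ell_{ij}\|u^j-u'^j\|,\qquad [U_iu,U_iu']=\sum_j\ell_{ij}[u^j,u'^j],\qquad[U_iu,e_0]=1. \tag{8}$$

Run Algorithm 2.1 on the shift system from $u_0^i=e_0$, and write $u_n^i,v_n^i$ in place of $x_n^i,y_n^i$. The numbers

$$\delta_n^i=\|u_n^i-U_iu_n\|$$

depend only on $\Lambda$ and the schedule.

**Lemma 2.1.** *For all $n\ge1$ and $i\in I$, we have $u^i_{n-1}\preceq u_n^i\preceq v_n^i\preceq U_iu_n$.*

*Proof*
We use induction on $n$. First, $u^i_{n-1}\preceq v_n^i$. For $n=1$ this holds because $e_0$ is the least element of $\mathcal P$. For $n\ge2$ we have $u^i_{n-1}\preceq v^i_{n-1}\preceq v_n^i$, because the reading times are nondecreasing and $U_i$ preserves order. The convex combination $u_n^i$ lies between $u^i_{n-1}$ and $v_n^i$. The last relation follows from $u^j_{\tau_{ij}(n)}\preceq u_n^j$. □

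**Theorem 2.1.** *For every $\Lambda$-system, every schedule and every $x_0\in C$,*

$$\|x_n^i-T_ix_n\|\le D\delta_n^i, \tag{9}$$

$$\ell_{ij}\|x_n^j-x_k^j\|\le D\delta_n^i\quad\text{whenever }\tau_{ij}(n)\le k\le n. \tag{10}$$

*Hence the supremum of $\|x_n^i-T_ix_n\|$ over all $\Lambda$-systems with $D=1$ and all starting points lies between $\delta_n^i/2$ and $\delta_n^i$. In particular, the residuals tend to zero for all $\Lambda$-systems if and only if $\delta_n^i\to0$ for all $i$.*

*Proof*
We prove by induction on $n$ that

$$\|x_n^i-x_k^i\|\le D[u_n^i,u_k^i],\qquad 0\le k\le n,\ i\in I. \tag{11}$$

Both sides vanish if $k=n$. Let $k<n$. By (7), and because $[u_k^i,u_k^i]=0$,

$$x_n^i-x_k^i=\sum_{p=k+1}^n\sum_{q=0}^kw^i_{n,p}w^i_{k,q}\,(y_p^i-y_q^i),\qquad [u_n^i,u_k^i]=\sum_{p=k+1}^n\sum_{q=0}^kw^i_{n,p}w^i_{k,q}\,[v_p^i,v_q^i].$$

It therefore suffices to show that $\|y_p^i-y_q^i\|\le D[v_p^i,v_q^i]$ for $q<p\le n$. If $q=0$, the right side is $D$ by (8). If $q\ge1$, then $\tau_{ij}(q)\le\tau_{ij}(p)<n$. So (2), the induction hypothesis and (8) give

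$$\|y_p^i-y_q^i\|\le D\sum_j\ell_{ij}\big[u^j_{\tau_{ij}(p)},u^j_{\tau_{ij}(q)}\big]=D[v_p^i,v_q^i].$$

This proves (11). The same two cases now give $\|T_ix_n-y_q^i\|\le D[U_iu_n,v_q^i]$ for $0\le q\le n$. Averaging with the weights $w^i_{n,q}$ and using Lemma 1.1(ii), we obtain

$$\|T_ix_n-x_n^i\|\le D[U_iu_n,u_n^i]\le D\delta_n^i.$$

For (10), let $u'$ be $u_n$ with its $j$-th component replaced by $u_k^j$. By Lemma 2.1, $u_n^i\preceq v_n^i\preceq U_iu'$. Hence

$$\ell_{ij}[u_n^j,u_k^j]=[U_iu_n,U_iu']\le[U_iu_n,u_n^i]\le\delta_n^i,$$

and (11) applies. The lower bound $\delta_n^i/2$ comes from the shift system with its norms halved. □

**Theorem 2.2.** *Let $\Lambda$ be irreducible, and suppose that $\delta_n^i\to0$ for all $i$. Let $\{x_n\}$ be generated by Algorithm 2.1 for a $\Lambda$-system.*

(i) *If the sets $C_i$ are compact, then $\{x_n\}$ converges strongly to a solution of (5).*

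(ii) *If the sets $C_i$ are weakly compact and the $X_i$ are Banach spaces with the Opial property, then $\{x_n\}$ converges weakly to a solution of (5).*

*Proof*
Let $\nu$ be the stationary probability vector of $\Lambda$. Its entries are positive. If a vector $e$ satisfies $e\le\Lambda e$, multiplication by $\nu$ shows that $e=\Lambda e$, and so $e$ is constant.

Let $p$ be any solution and put $d_n^i=\|x_n^i-p^i\|$. We show that all the sequences $\{d_n^i\}$ have a common limit. Let

$$M_n=\max\{d_k^j:\ i,j\in I,\ \ell_{ij}>0,\ \tau_{ij}(n)\le k\le n\}.$$

Every column of $\Lambda$ has a positive entry, so $d_n^j\le M_n$ for all $j$. By (2) and (6), $d^i_{n+1}\le M_n$. Thus $M_n$ decreases to a limit $M$, and $\max_jd_n^j\to M$ by (10). By (9), each cluster point $e$ of the vectors $(d_n^i)_{i\in I}$ satisfies $e\le\Lambda e$. Hence $d_n^i\to M$ for every $i$.

In case (i), a cluster point $p$ of $\{x_n\}$ is a solution by (9). For this $p$ we have $M=0$.

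In case (ii), let $x_{n_k}\rightharpoonup p$. Passing to a subsequence, assume that $e_i=\lim_k\|x^i_{n_k}-p^i\|$ exists for all $i$. By the Opial property, (9) and (2),

$$e_i\le\liminf_k\|x^i_{n_k}-T_ip\|\le(\Lambda e)_i,$$

and the first inequality is strict unless $T_ip=p^i$. Since $e=\Lambda e$, the point $p$ is a solution. If $p$ and $p'$ are two weak subsequential limits, then $\|x_n^i-p^i\|$ and $\|x_n^i-p'^i\|$ both converge. The Opial property then forces $p=p'$. □

The usual bounded asynchronous schedules satisfy the hypothesis of Theorem 2.2, with the same order of decay as in (1).

**Theorem 2.3.** *Let $\Lambda$ be irreducible, $\varepsilon\in(0,1/2]$ and $d\in\mathbb N$. Suppose that $\alpha_n^i\le1-\varepsilon$ and $n-\tau_{ij}(n)\le d$ for all $i,j$ and $n\ge1$. Suppose also that, for each $i$, any $d$ consecutive steps include one with $\alpha_n^i\ge\varepsilon$. Then there is $K=K(\Lambda,\varepsilon,d)$ such that every $\Lambda$-system satisfies*

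$$\|x_n^i-T_ix_n\|\le KD/\sqrt n,\quad\forall n\ge1.$$

*In particular, $\delta_n^i\le2K/\sqrt n$.*

*Proof*
Define numbers $h_0^i=b_0^i=0$ and

$$b_n^i=1+\sum_j\ell_{ij}h^j_{\tau_{ij}(n)},\qquad h_n^i=(1-\alpha_n^i)h_{n-1}^i+\alpha_n^ib_n^i.$$

These are the expected means of $v_n^i$ and $u_n^i$. They satisfy (7), and $h_n^i\le n$. By Lemma 2.1, $h_n^i$ is nondecreasing in $n$, $h_n^i\le b_n^i$, and

$$\rho_n^i:=1+(\Lambda h_n)_i-h_n^i\ge0.$$

With $\nu$ as above, $\sum_i\nu_i\rho_n^i=1$, so $\rho_n^i\le1/\nu_i$. The kernel of $\Lambda-\mathrm{Id}$ consists of the constant vectors. Hence $|h_n^i-h_n^j|\le K_0$ for a constant $K_0=K_0(\Lambda)$.

For each $n$ some $i$ has $\rho_n^i\ge1$. For this $i$ we have $b_p^i\ge h_n^i+1$ whenever $p>n+d$, and therefore $h^i_{n+2d}\ge h_n^i+\varepsilon$. So $\sum_i\nu_ih_n^i$ grows by at least $\varepsilon\min_i\nu_i$ in any $2d$ steps. Together with the bound $K_0$, this gives an integer $B=B(\Lambda,\varepsilon,d)$ such that

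$$h^i_{k}-h^i_{k-B}\ge1,\quad\forall k\ge B,\ i\in I. \tag{12}$$

For $n<2B^2$ the trivial bound $D$ suffices. Fix $n\ge2B^2$ and put $H=\max_ih_n^i$, so that $H\ge\lfloor n/B\rfloor\ge2B$. Put $A=\varepsilon^B\sqrt H/2$ and

$$\Psi(a,h)=2(1-e^{-a/A})+2(1-h/H),\qquad a\ge0,\ h\le H.$$

This function is nonnegative and concave. We prove by induction on $l\le n$ that

$$\|x_l^i-x_k^i\|\le D\,\Psi(h_l^i-h_k^i,h_k^i),\qquad0\le k\le l,\ i\in I. \tag{13}$$

The case $k=l$ is clear. Suppose (13) holds up to $l-1$, where $1\le l\le n+1$. Let $k\le l-1$ and $\tau_{ij}(k)\le t_j\le l-1$. Put

$$y=T_i(x^1_{t_1},\dots,x^m_{t_m}),\qquad b=1+\sum_j\ell_{ij}h^j_{t_j},\qquad a=b-h_k^i\ge0.$$

We claim that

$$\|y-x_k^i\|\le D\,\Psi(a,h_k^i). \tag{14}$$

If $h_k^i\le H/2$ or $e^{-a/A}\le1/2$, then $\Psi(a,h_k^i)\ge1$ and there is nothing to prove. Assume that neither holds. In particular, $k\ge B$.

For $1\le q\le k$, (2), (13) and concavity give $\|y-y_q^i\|\le D\Psi(b-b_q^i,b_q^i-1)$. This also holds for $q=0$, since $\Psi(b,-1)\ge1$. Put $\xi_q=b_q^i-h_k^i$. By (7) and (12),

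$$\sum_{q=0}^kw^i_{k,q}\xi_q=0,\qquad\sum_{q=k-B+1}^kw^i_{k,q}\xi_q=(h_k^i-h^i_{k-B})\prod_{q=k-B+1}^k(1-\alpha_q^i)\ge\varepsilon^B.$$

Using $e^t\ge1+t+\frac12\max(t,0)^2$ and the Cauchy–Schwarz inequality, we get

$$\sum_qw^i_{k,q}e^{\xi_q/A}\ge1+\frac{\varepsilon^{2B}}{2A^2}=1+\frac2H.$$

Consequently,

$$\sum_qw^i_{k,q}\Psi(b-b_q^i,b_q^i-1)\le\Psi(a,h_k^i)-2e^{-a/A}\,\frac2H+\frac2H\le\Psi(a,h_k^i),$$

which proves (14).

If $l\le n$, apply (14) to $y=y_p^i$ for $k<p\le l$. By (7), concavity and $\Psi(0,h_k^i)\ge0$,

$$\|x_l^i-x_k^i\|\le D\sum_{p=k+1}^lw^i_{l,p}\Psi(b_p^i-h_k^i,h_k^i)\le D\,\Psi(h_l^i-h_k^i,h_k^i).$$

This completes the induction. Finally, (14) with $k=t_j=n$ gives

$$\|T_ix_n-x_n^i\|\le D\,\Psi(\rho_n^i,h_n^i)\le D\Big(\frac2{\nu_iA}+\frac{2K_0}H\Big).$$

Since $H\ge\lfloor n/B\rfloor$, the theorem follows. □

The order $n^{-1/2}$ cannot be improved for any $\Lambda$. Indeed, if all steps equal $1/2$ and there are no delays, then $u_n^i$ is binomial and $\delta_n^i=2^{1-n}\binom n{\lfloor n/2\rfloor}$.

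**Corollary 2.1.** *Let $\mathcal H$ be a Hilbert space. Let $T_i:\mathcal H^m\to\mathcal H$ satisfy (2) with a nonnegative irreducible matrix of spectral radius at most one, and suppose that (5) has a solution. For any schedule as in Theorem 2.3, Algorithm 2.1 converges weakly to a solution, and the residuals are $O(n^{-1/2})$.*

*Proof*
Let $\gamma>0$ be a Perron vector, and give the $i$-th copy of $\mathcal H$ the norm $\|\cdot\|/\gamma_i$. The new Lipschitz matrix $(\ell_{ij}\gamma_j/\gamma_i)$ has row sums at most one. Increase its diagonal to make it stochastic. Take for $C_i$ closed balls of one common, sufficiently large radius about the components of a solution. Theorems 2.2 and 2.3 then apply. □

## 3. Convergence Theorems for the Altering Points Problem

In this section $T_i:C_{i-1}\to C_i$ are nonexpansive mappings, with indices modulo $m$. Writing $\tau_i=\tau_{i,i-1}$, Algorithm 2.1 becomes

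$$x_n^i=(1-\alpha_n^i)x_{n-1}^i+\alpha_n^iT_ix^{i-1}_{\tau_i(n)}. \tag{15}$$

For two mappings $P$ and $Q$, the parallel S-iteration is

$$\begin{cases}x_n=Q[(1-\alpha_n)y_{n-1}+\alpha_nPx_{n-1}],\\ y_n=P[(1-\beta_n)x_{n-1}+\beta_nQy_{n-1}].\end{cases} \tag{16}$$

Sahu [18] introduced it with one constant parameter. The form (16) is due to Zhao, Sahu and Wen [20], and it was applied to variational-like inclusions in [1]. It is a special case of (15): take $T_1=P$ and $T_2=Q$, and follow each step with sizes $(\alpha_n,\beta_n)$ by a step with sizes $(1,1)$.

Let $S_i=T_iT_{i-1}\cdots T_{i-m+1}:C_i\to C_i$. We measure the residual by

$$r_n^i=\max\big\{\|x_n^i-T_ix_n^{i-1}\|,\ \|x_n^i-S_ix_n^i\|\big\}.$$

To each schedule we attach polynomials. For $1\le i\le m$ let $f_0^i=1$ and

$$f_n^i=(1-\alpha_n^i)f_{n-1}^i+\alpha_n^if^{i-1}_{\tau_i(n)},\qquad\text{where } f_k^0(z):=zf_k^m(z). \tag{17}$$

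Each $f_n^i$ is a probability generating function. Its variance is

$$V_n^i=(f_n^i)''(1)+(f_n^i)'(1)-(f_n^i)'(1)^2,$$

and we write $V_n=V_n^m$. Differentiating (17) twice at $z=1$ computes these variances with $O(m)$ operations per step. For $m=1$ without delays, $V_n=\sum_{k\le n}\alpha_k(1-\alpha_k)$.

**Example 3.1.** Let every $C_i$ be the closed unit disc of $\mathbb C$, so that $D=2$. Let $T_1$ be multiplication by $z=e^{\mathrm i\theta}$, let the other $T_i$ be the identity, and let $x_0^i=1$. Then $x_n^i=f_n^i(z)$. If $z\ne1$, the only altering points are $p^i=0$. We call these instances the *rotations*.

The next lemma is related to the total positivity of networks on a cylinder [13]. We give a direct proof.

**Lemma 3.1.** *For every schedule, each $f_n^i$ is a finite, possibly empty, product of factors $1-p+pz$ with $p\in[0,1]$.*

*Proof*
Fix $z\neq0$ with argument $\theta\in(0,\pi)$. We show by induction on $n$ that the numbers $f_n^i(z)$ are nonzero and have real arguments $\varphi_n^i$, nondecreasing in $n$, such that

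$$\varphi_n^i\le\varphi^{i-1}_{\tau_i(n)}\quad(1\le i\le m),\qquad\text{where }\varphi_k^0:=\varphi_k^m+\theta.$$

For $n=0$ take $\varphi_0^i=0$ for $1\le i\le m$. Suppose the assertion holds up to $n-1$. Then

$$\varphi^m_{n-1}\le\dots\le\varphi^1_{n-1}\le\varphi^0_{n-1}=\varphi^m_{n-1}+\theta,$$

and hence

$$\varphi^i_{n-1}\le\varphi^{i-1}_{\tau_i(n-1)}\le\varphi^{i-1}_{\tau_i(n)}\le\varphi^{i-1}_{n-1}\le\varphi^i_{n-1}+\theta.$$

Thus $f_n^i(z)$ is a convex combination of two nonzero numbers whose arguments differ by less than $\pi$. It is nonzero and has an argument in $[\varphi^i_{n-1},\varphi^{i-1}_{\tau_i(n)}]$. This completes the induction.

So the real polynomial $f_n^i$ has only real zeros. Its coefficients are nonnegative and sum to one, which gives the factorization. □

**Theorem 3.1.** *For every schedule, all nonexpansive mappings $T_i:C_{i-1}\to C_i$ and every $x_0\in C$, the iteration (15) satisfies*

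$$r_n^i\le\frac32\cdot\frac{D}{\sqrt{\pi V_n^i}}. \tag{18}$$

*If $x_0^j=T_jx_0^{j-1}$ for $2\le j\le m$, then*

$$r_n^i\le\frac D{\sqrt{\pi V_n^i}}. \tag{19}$$

*Conversely, for every schedule and all $i,n$, there is a rotation for which*

$$r_n^i\ge\frac{D}{\sqrt{2+16V_n^i}}. \tag{20}$$

For $m=1$ without delays, (19) is (1). Hence its constant cannot be lowered, by [5].

*Proof*
To prove (18), put $c_i=1$ for all $i$. To prove (19), put $c_1=1$ and $c_2=\dots=c_m=0$. In both cases $c_i=0$ implies $x_0^i=T_ix_0^{i-1}$. With indices modulo $m$, define

$$\mu_0^i=e_0,\qquad\mu_n^i=(1-\alpha_n^i)\mu_{n-1}^i+\alpha_n^iR^{c_i}\mu^{i-1}_{\tau_i(n)}.$$

We claim that for $k\le n$ and $t\ge0$,

$$\|T_i\cdots T_{i-t+1}x_n^{i-t}-x_k^i\|\le D\,s\big(R^{c_i+\dots+c_{i-t+1}}\mu_n^{i-t},\mu_k^i\big). \tag{21}$$

For $t=0$ the proof is that of (11), with one change in the term $q=0$. If $c_i=1$, this term is bounded by $D$ as before. If $c_i=0$, then $y_0^i=T_ix^{i-1}_{\tau_i(0)}$ and $e_0=R^{c_i}\mu^{i-1}_{\tau_i(0)}$, so it is treated like the terms $q\ge1$.

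For $t\ge1$, expand $x_k^i$ and $\mu_k^i$ by the first formula in (7). In each term with $q\ge1$, or with $q=0$ and $c_i=0$, remove the common outer mapping $T_i$ by nonexpansiveness. Then apply (21) with $(i-1,t-1,\tau_i(q))$ in place of $(i,t,k)$, and use the shift invariance of $s$. If $q=0$ and $c_i=1$, the corresponding value of $s$ is $1$ and the diameter bound applies. This proves (21).

The argument of Lemma 2.1 gives

$$\mu_n^j\preceq R^{c_j}\mu_n^{j-1},\quad\forall j. \tag{22}$$

Let $c=\sum_jc_j$. Iterating (22), we get $R^{c_i}\mu_n^{i-1}\preceq R^c\mu_n^i$. Let $N,N'$ be independent with law $\mu_n^i$. By (21) with $t=1$ and $t=m$, Lemma 1.1(iii) and the symmetry of $N-N'$,

$$r_n^i\le D\,s(R^c\mu_n^i,\mu_n^i)=D\,\mathbb P(-c<N-N'\le c).$$

In the setting of (19), $c=1$ and $N$ has generating function $f_n^i$. Lemmas 3.1 and 1.2 give (19).

In the setting of (18), $c=m$. Induction on $n$ shows that

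$$L=\lfloor(N+m-i)/m\rfloor\qquad(1\le i\le m) \tag{23}$$

has generating function $f_n^i$. Define $L'$ from $N'$ in the same way. Since $|N-N'|\le m$ implies $|L-L'|\le1$, the same lemmas give (18).

For (20), take the rotation with $\sin^2(\theta/2)=1/(1+8V)$, where $V=V_n^i$. By (3),

$$(r_n^i)^2\ge|1-z|^2|f_n^i(z)|^2\ge\frac{4(1+4V)}{(1+8V)^2}\ge\frac{2}{1+8V}=\frac{D^2}{2+16V}.\qquad\square$$

**Theorem 3.2.** *For every schedule, the following statements about the iteration (15) are equivalent. In (b)–(d), the nonexpansive mappings and the starting point are arbitrary.*

(a) $V_n\to\infty$.

(b) *$r_n^i\to0$ for all $i$, on all bounded convex subsets of normed spaces.*

(c) *The iterates converge strongly to altering points whenever the sets $C_i$ are compact.*

(d) *The iterates converge weakly to altering points whenever the sets $C_i$ are weakly compact subsets of Banach spaces with the Opial property.*

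(e) *The iterates converge to altering points for every rotation.*

*Proof*
Apply (22) with $c_1=1$ and $c_2=\dots=c_m=0$. The law with generating function $f_n^i$ lies, in the order $\preceq$, between those of $f_n^m$ and $zf_n^m$. Under the quantile coupling, the variables associated with $f_n^i$ and $f_n^m$ therefore differ by $0$ or $1$. Hence

$$\big|\sqrt{V_n^i}-\sqrt{V_n}\big|\le1/2. \tag{24}$$

So (a) implies (b) by (18). Applied to the shift system, (b) gives $\delta_n^i\to0$. Thus (b) implies (c) and (d) by Theorem 2.2. Each of (c) and (d) implies (e).

If (a) fails, then $V_n\le K$ for some $K$ and infinitely many $n$. Choose $z=e^{\mathrm i\theta}\ne1$ with $4K\sin^2(\theta/2)\le1/2$. By (3), $|x_n^m|^2\ge1/2$ for these $n$, so (e) fails. □

We next ask how close to $0$ and $1$ uncoordinated step sizes may come. For one mapping the answer is $\sum\varepsilon_n=\infty$. Imposing that condition on each component is not enough, even for two mappings.

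**Theorem 3.3.** *Let $\{\varepsilon_n\}\subset(0,1/2]$ be nonincreasing. The statements of Theorem 3.2 hold for every schedule without delays and with $\alpha_n^i\in[\varepsilon_n,1-\varepsilon_n]$ if and only if*

$$\sum_{n=1}^\infty\varepsilon_n^m=\infty.$$

*Proof*
Extend $\alpha_t^j$ periodically to all $j\in\mathbb Z$. Consider a Markov chain that runs backward in time from $J_n=m$. Given $J_t=j$, let $J_{t-1}=j-1$ with probability $\alpha_t^j$, and $J_{t-1}=j$ otherwise. By (23), the variable $L=\lfloor(m-J_0)/m\rfloor$ has generating function $f_n^m$.

Suppose the series diverges. Let $g_t(j)$ be the expectation of $L$ for the chain started from $j$ at time $t$. By periodicity, $g_t(j-m)=g_t(j)+1$. As $t$ decreases, $g_t(J_t)$ is a martingale with final value $L$.

Between times $km$ and $(k-1)m$, the chain moves at every step with conditional probability at least $\varepsilon_{km}^m$. It stays in place throughout with at least the same probability. These two outcomes give values of $g_{(k-1)m}$ that differ by $1$. So the martingale increment over this block has conditional variance at least $\varepsilon_{km}^m/2$. Since $\{\varepsilon_n\}$ is nonincreasing,

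$$V_n\ge\frac12\sum_{k\le n/m}\varepsilon_{km}^m\to\infty.$$

Suppose now that the series converges. Choose

$$\alpha_t^j=\begin{cases}\varepsilon_t,&\text{if }t-2j\text{ is congruent modulo }2m\text{ to one of }1,\dots,m,\\1-\varepsilon_t,&\text{otherwise.}\end{cases} \tag{25}$$

The process $Y_t=t-2J_t$ increases by one when the chain moves and decreases by one when it stays. Divide $\mathbb Z$ into the cells $2ml+\{-m+1,\dots,m\}$, $l\in\mathbb Z$. Let $Z_t\in\{0,\dots,m-1\}$ be the distance from $Y_t$ to the centre $\{2ml,2ml+1\}$ of its cell. By (25),

$$Z_{t-1}=\begin{cases}\min(Z_t+1,m-1)&\text{with probability }\varepsilon_t,\\ \max(Z_t-1,0)&\text{with probability }1-\varepsilon_t.\end{cases}$$

The cell changes only when the first alternative occurs with $Z_t=m-1$.

Choose $t_0\ge1$ with $\varepsilon_{t_0}\le1/4$ and $\sum_{t>t_0}(2\varepsilon_t)^m\le1$. Let $n>t_0$ be a multiple of $2m$, so that $Z_n=0$. Backward induction gives $\mathbb P(Z_t\ge k)\le(2\varepsilon_t)^k$ for $t_0\le t\le n$ and $k\ge0$. Indeed, for $t>t_0$ and $k\ge1$,

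$$\mathbb P(Z_{t-1}\ge k)\le\varepsilon_t(2\varepsilon_t)^{k-1}+(2\varepsilon_t)^{k+1}\le(2\varepsilon_t)^k\le(2\varepsilon_{t-1})^k.$$

The cell therefore changes at step $t$ with probability at most $(2\varepsilon_t)^m/2$. With probability at least $1/2$, the point $Y_{t_0}$ is still in the initial cell.

Since $|Y_0-Y_{t_0}|\le t_0$, the variable $L$ lies with probability at least $1/2$ in a set of $K$ integers, where $K$ does not depend on $n$. For an independent copy $L'$, this gives $\mathbb P(L=L')\ge1/(4K)$. By Lemma 3.1 and (4), $V_n\le16K^2/\pi$ for all these $n$. So (a) fails. □

**Corollary 3.1.** *Let $\{\varepsilon_n\}\subset(0,1/2]$ be nonincreasing.*

(i) *Suppose that $\sum\varepsilon_n^2=\infty$. Let $P:C_2\to C_1$ and $Q:C_1\to C_2$ be nonexpansive mappings between bounded closed convex subsets of Hilbert spaces. Then, for all $\alpha_n,\beta_n\in[\varepsilon_n,1-\varepsilon_n]$, the parallel S-iteration (16) converges weakly to altering points.*

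(ii) *If $\sum\varepsilon_n^2<\infty$, this conclusion fails for some such parameters and some rotation.*

*Proof*
Put $a_t^1=\alpha_t$ and $a_t^2=\beta_t$, extended periodically. In step $t$ of (16), the backward chain first moves from $j$ to $j-1$. It then moves once more with probability $a_t^{j-1}$. Hence $J_t-t$ is the backward chain of the schedule without delays whose steps are $\tilde a_t^j=a_t^{j+t-1}$. The correspondence $a\mapsto\tilde a$ is a bijection of the admissible parameter sequences.

The total numbers of moves of the two chains differ by a deterministic amount. The same is true at the intermediate half-steps of (16). By (23) and (24), the corresponding values of $\sqrt{V}$ differ by a bounded amount. Now apply Theorem 3.3 with $m=2$. Part (i) follows from Theorem 3.2(d), and part (ii) from the last paragraph of the proof of Theorem 3.2. □

**Example 3.2.** Take constant steps $\alpha_n^i=\alpha_i\in(0,1)$ and $\tau_i(n)=\max(n-d_i,0)$ with integers $d_i\ge1$. Up to an error of at most one, the variable generated by $f_n^i$ counts renewals up to time $n$. The renewal time has mean and variance

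$$M=\sum_i\Big(d_i-1+\frac1{\alpha_i}\Big),\qquad\sigma^2=\sum_i\frac{1-\alpha_i}{\alpha_i^2}.$$

The variance of such a renewal count is asymptotic to $n\sigma^2/M^3$ [8]. By Theorem 3.1, for large $n$ the worst residual lies between two absolute multiples of $D\sqrt{M^3/(\sigma^2n)}$.

**Example 3.3.** Use (25) with a constant $\varepsilon_t=\varepsilon\le1/4$, and let $n\le(2\varepsilon)^{-m}$ be a multiple of $2m$. The proof of Theorem 3.3 applies down to time $0$, with $K=2$. So $V_n\le64/\pi$, and some rotation has $r_n^m\ge D/19$.

If instead all steps equal $\varepsilon$, then $\sqrt{V_n}\ge\sqrt{n\varepsilon(1-\varepsilon)}/m-1/2$. Thus a lack of coordination can raise the number of steps needed for a fixed accuracy from $O(m^2)$ to an exponential function of $m$.

**Example 3.4.** The reading times must be nondecreasing for Theorem 3.2 to hold. Let $m=1$. From $x_{4k}$ take three full Picard steps, and then put $x_{4k+4}=\frac12x_{4k+3}+\frac12Tx_{4k}$. Here $f_{4k}(z)=\big((z+z^3)/2\big)^k$ and $V_n\to\infty$. For $T=-\mathrm{Id}$, however, $\|x_n\|$ is constant.

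## 4. Concluding Remarks

For altering points of nonexpansive mappings on bounded convex sets, and for delays that preserve order, the variance $V_n$ takes over the role of $\sum\alpha_k(1-\alpha_k)$. It determines the worst residual up to absolute constants, and it decides convergence in the sense of Theorem 3.2. For general systems with a stochastic Lipschitz matrix, the shift system determines the worst residual up to a factor 2.

For general systems we have shown that $\delta_n^i\to0$ is necessary for the residuals to vanish in all normed spaces. We do not claim that it is necessary for convergence in Hilbert spaces. Our results also do not cover set-valued mappings, or systems that are only nonexpansive in the maximum norm of the product.
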